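# The Price of Determinism in Minimax Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Suggala, Prasad, Netrapalli and Ravikumar compute minimax estimators by online learning. For non-convex losses their estimator is randomized, and they point to NP-hardness as an obstacle to making it deterministic. We determine how far this obstacle can be removed. Suppose the parameter is $d$-dimensional, risks are Lipschitz, and no sample has probability above $p$. We find the largest possible gap between the deterministic and randomized minimax risks, up to universal constants. For fixed dimension and Lipschitz constant it is of order $p^{(d+2)/(2d+2)}$. For explicitly given games this accuracy is attainable in randomized polynomial time, while approximating the deterministic minimax risk to a small multiple of it is NP-hard. We also find the exact exponential rate of the gap for $n$ independent observations from multinomial, Ising and related models. In the worst case over Lipschitz losses, and for $d\ge3$, the gap is $(\max_\theta\|P_\theta\|_q+o(1))^n$ with $q=2d/(d-2)$.

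## 1 Introduction

A minimax estimator is an optimal strategy in a game between a statistician and nature, and optimal strategies may need to be random. For convex losses the randomness can be averaged away. For other losses it cannot, even when estimating a binomial proportion [2]. Accordingly, general algorithms for minimax estimation return a lottery over deterministic rules [1, 3]. Two analysts who apply such a procedure to the same data can report different estimates.

Gupta et al. [1, Remark 3.2] ask whether their algorithm can be made to output a deterministic estimator. They note that, by a result of Chen et al. [4], this can be NP-hard even with access to their optimization oracles. However, the instances of [4] contain no data. A statistician observes a sample, which is itself a source of randomness, although one with an unknown distribution. The question is how well the sample can replace the lottery.

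**Purification.** If the sample has no atoms and there are finitely many parameters and actions, the replacement is exact [5]. With atoms, Elton and Hill [6] bound the failure of the underlying convexity theorem by the largest atom times the number of distributions. This gives little when the parameter ranges over a continuum.

**Hashing and Hardness.** One can also hash the input to select a member of the lottery. Cotter, Gupta and Narasimhan [7] analyze this for classifiers. In our setting it gives an error of about $\sqrt p$, where $p$ is the largest atom. Larsen, Montasser and Zhivotovskiy [8] use discrepancy theory to show that derandomizing multi-distribution learning is hard. Noarov and Roth [9] overcome the obstacle posed by atoms for multicalibration. To our knowledge, the size of the gap in Lipschitz statistical games has not been determined before.

**This Work.** We prove three results.

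1. Under the Lipschitz hypothesis of [1], with normalized constant $\Lambda$, the worst-case gap is within universal constant factors of
$$\min\Big\{1,\ \sqrt{dp\,\log\big(1+(\Lambda^dp)^{1/(d+1)}\big)}\Big\}.$$
The upper bound post-processes the output of [1]. The lower bound uses an ordinary 0–1 estimation loss.
2. In each fixed dimension, the same quantity is the threshold at which NP-hardness begins.
3. For a fixed finite-alphabet model satisfying a non-degeneracy condition, the worst-case gap over $s$-Hölder losses decays exponentially in $n$. The exact exponent is given by the Rényi entropy of order $2d/(d-2s)$, or of order $\infty$ if $d\le2s$. Hashing gives order $2$, and the largest atom corresponds to order $\infty$.

Our tools come from discrepancy theory. Rounding by repeated halving goes back to [12], and the combination of partial coloring with chaining to [10, 13]. The exponent $1/2+s/d$ in Lemma D.1 is familiar from sparse approximation in convex hulls [14].

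**Outline.** Section 2 gives the setup. Section 3 presents the derandomization procedure, and Section 4 the matching lower bounds. Section 5 treats repeated sampling from a fixed model. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Background and Problem Setup

Logarithms are natural and $\log_+=\max\{\log,0\}$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines, and subscripts show any dependence.

### 2.1 Statistical Games and Deterministic Estimators

We observe $\mathbb X^n=(X_1,\dots,X_n)$, drawn independently from $P_\theta$ on a standard Borel space. The parameter $\theta$ lies in a compact set $\Theta\subseteq[0,1]^d$. Write $\mathbb P_\theta$ for the law of the whole sample.

A deterministic estimator is a measurable map from samples to $\Theta$. Its risk is $R(\hat\theta,\theta)=\mathbb E_\theta M(\hat\theta(\mathbb X^n),\theta)$, where $M:\Theta\times\Theta\to[0,1]$ is a measurable loss. A randomized estimator is a distribution over deterministic ones. An *ensemble* is the uniform distribution on a finite list.

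Let $R^*$ and $R^*_{\det}$ be the infima of $\sup_\theta R(\hat\theta,\theta)$ over randomized and deterministic estimators respectively. The *price of determinism* is
$$\Delta=R^*_{\det}-R^*.$$

**Definition 2.1.** Let $d\ge1$, $\Lambda\ge2$ and $p\in(0,1]$. A game belongs to $\mathcal G(d,\Lambda,p)$ if $\mathbb P_\theta(\{x\})\le p$ for all $\theta$ and all samples $x$, and every deterministic estimator satisfies
$$|R(\hat\theta,\theta)-R(\hat\theta,\theta')|\le \frac\Lambda d\,\|\theta-\theta'\|_1 .$$

The second condition is the hypothesis of [1, Theorem 3.1] with $L=\Lambda/d$. It implies that risks are $\Lambda$-Lipschitz in $\ell_\infty$. With exact oracles, $T$ rounds of the algorithm of [1] give an ensemble of $T$ estimators with worst-case risk $R^*+O(\Lambda\sqrt{d/T})$ [1, Corollary 3.2].

Throughout, we put
$$u=(\Lambda^dp)^{1/(d+1)},\qquad \Phi(d,\Lambda,p)=\min\big\{1,\sqrt{dp\log(1+u)}\big\}.$$
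If $\Lambda^dp\le1$, then $\Phi\asymp\sqrt d\,\Lambda^{d/(2d+2)}p^{(d+2)/(2d+2)}$.

### 2.2 Discrepancy

The discrepancy of sets $S_1,\dots,S_m\subseteq[N]$ is
$$\operatorname{disc}=\min_{\chi\in\{\pm1\}^N}\max_j|\chi(S_j)|,\qquad \chi(S)=\sum_{i\in S}\chi_i.$$
A coordinate of $x\in[-1,1]^m$ is *fractional* if it is not $\pm1$. We use two published results, both only for Theorem 4.2.

**Partial coloring [15].** Let $v_1,\dots,v_J\in\mathbb R^m$ and $y\in[-1,1]^m$, and let $\delta>0$ be small. Suppose $\lambda_j\ge0$ and $\sum_je^{-\lambda_j^2/16}\le m/16$. A randomized algorithm running in time $\operatorname{poly}(m,J,1/\delta)$ finds, with probability at least $0.1$, a point $x\in[-1,1]^m$ with $|\langle v_j,x-y\rangle|\le\lambda_j\|v_j\|_2$ for all $j$ and $|x_i|\ge1-\delta$ for at least $m/2$ indices.

**Hardness [11].** There are constants $c,C_0$ such that, given at most $C_0N$ subsets of $[N]$, it is NP-hard to distinguish $\operatorname{disc}=0$ from $\operatorname{disc}\ge c\sqrt N$.

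We also use a consequence of the Paley–Zygmund inequality. If $\xi$ is a vector of independent uniform signs, then for every real vector $y$,
$$\Pr\big(\langle \xi,y\rangle\ge\tfrac12\|y\|_2\big)\ge\tfrac3{32}>\tfrac1{11}.\tag{1}$$

## 3 Deterministic Estimators via Splicing

A *splice* of $\hat\theta_1,\dots,\hat\theta_T$ is a deterministic estimator $x\mapsto\hat\theta_{t(x)}(x)$, where $t$ is a measurable function of the sample. The Lipschitz hypothesis applies to every splice. It therefore bounds the sum of the absolute changes in risk over all parts of the sample space. The following proposition turns such a bound into a choice of signs.

**Proposition 3.1.** Let $\Theta_0\subseteq[0,1]^d$ be finite, $\Lambda\ge2$ and $p\in(0,1]$. Suppose $v:\Theta_0\to\mathbb R^m$ satisfies
$$\|v(\theta)\|_\infty\le p,\qquad\|v(\theta)\|_1\le1,\qquad\|v(\theta)-v(\theta')\|_1\le\Lambda\|\theta-\theta'\|_\infty .$$
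Then some $\chi\in\{\pm1\}^m$ has $\max_\theta|\langle\chi,v(\theta)\rangle|\le C\sqrt{dp\log(1+u)}$.

Algorithm 1 uses these signs to merge the members of an ensemble in pairs.

> **Algorithm 1** Splicing an ensemble
>
> **Input:** estimators $\hat\theta_1,\dots,\hat\theta_T$, with $T$ a power of two.
>
> 1. Choose a finite $(\Phi/\Lambda)$-net $\Theta_0$ of $\Theta$ in $\ell_\infty$.
> 2. Partition the sample space into finitely many cells $A_i$ with $\mathbb P_\theta(A_i)\le p$ for all $\theta\in\Theta_0$.
> 3. While $T>1$:
>    - For each cell $i$ and each $l\le T/2$, set
>    $$v_{il}(\theta)=\frac1T\int_{A_i}\big[M(\hat\theta_{2l-1}(x),\theta)-M(\hat\theta_{2l}(x),\theta)\big]\,d\mathbb P_\theta(x).$$
>    - Choose $\chi$ by Proposition 3.1, with $p/T$ in place of $p$.
>    - Replace pair $l$ by the estimator that on $A_i$ equals $\hat\theta_{2l-1}$ if $\chi_{il}=1$ and $\hat\theta_{2l}$ otherwise. Halve $T$.
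>
> **Output:** the remaining estimator $\hat\theta_{\det}$.

**Theorem 3.1 (Derandomization).** For every game in $\mathcal G(d,\Lambda,p)$, Algorithm 1 returns a splice of its input with
$$\sup_{\theta\in\Theta}\Big|R(\hat\theta_{\det},\theta)-\frac1T\sum_{t=1}^TR(\hat\theta_t,\theta)\Big|\le C\,\Phi(d,\Lambda,p).$$

**Corollary 3.1.** Every game in $\mathcal G(d,\Lambda,p)$ has $\Delta\le C\Phi$. Splicing the output of [1] gives a deterministic estimator with worst-case risk $R^*+O(\Lambda\sqrt{d/T}+\Phi)$.

*Remark 3.1 (Earlier Methods).* Giving each cell an independent random member of the ensemble costs $O(\sqrt{dp\log(\Lambda/p)})$, by Hoeffding's inequality on a net. For two actions and fixed $d,\Lambda$, Spencer's theorem [10] on a net gives $O(p^{2/(d+2)})$. The exponent $(d+2)/(2d+2)$ is larger than both $1/2$ and $2/(d+2)$ in every dimension.

*Remark 3.2 (Sample Size).* If a single observation has atoms of mass at most $p_0<1$, then $p\le p_0^n$. When $\Lambda$ is polynomial in $n$ and $d$, a sample of size $O_{p_0}(\log(d/\epsilon))$ already makes the price of determinism at most $\epsilon$.

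## 4 Limits of Derandomization

Corollary 3.1 cannot be improved by more than a constant factor, whatever the computational resources.

**Theorem 4.1 (Lower Bound).** For all $d\ge1$, $\Lambda\ge2$ and $p\in(0,1]$, there is a finite game in $\mathcal G(d,\Lambda,p)$ with loss $M(a,\theta)=\mathbf 1\{\|a-\theta\|_\infty>1/4\}$ and
$$\Delta\ge c\,\Phi(d,\Lambda,p).$$

One might still hope to approximate $R^*_{\det}$ more accurately than this. Call a game *explicit* if its parameter set and sample space are finite, and its parameters, sample probabilities and losses are given as tables of rational numbers.

**Theorem 4.2 (Computational Threshold).** Fix $d$, and consider explicit games in $\mathcal G(d,2,p)$, with $p$ part of the input.

1. A randomized polynomial-time algorithm finds a deterministic estimator with worst-case risk at most $R^*+C_d\,p^{(d+2)/(2d+2)}$.
2. It is NP-hard to distinguish $\Delta=0$ from $\Delta\ge c_d\,p^{(d+2)/(2d+2)}$. Hence it is NP-hard to find a deterministic estimator with worst-case risk below $R^*_{\det}+c_d\,p^{(d+2)/(2d+2)}$.

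Bayes estimators and perturbed worst-case risks of explicit games can be computed by enumeration. The hardness therefore persists when the oracles of [1] are available.

## 5 Repeated Sampling from a Fixed Model

Theorem 4.1 uses a standard loss and a specially constructed model. We now fix the model and take the worst case over losses.

Let $\Theta=[0,1]^d$, and let each observation take values in $[k]$. For $s\in(0,1]$, let $\mathcal H_s$ be the class of losses with values in $[0,1]$ such that
$$|M(a,\theta)-M(a,\theta')|\le\|\theta-\theta'\|_\infty^s\quad\text{for all }a,\theta,\theta'.$$
It contains non-convex losses such as $\frac1d\sum_i|a_i-\theta_i|^s$ for $s<1$. Write $\Delta_n(M)$ for the price of determinism with $n$ observations. Define $q\in(2,\infty]$ by
$$\frac1q=\max\Big\{\frac12-\frac sd,\ 0\Big\},$$
and let $\|P_\theta\|_q$ be the $\ell_q$ norm of the probability vector $P_\theta$.

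**Theorem 5.1.** For every model on $[k]$, every $M\in\mathcal H_s$ and every $n\ge1$,
$$\Delta_n(M)\le C_s\sqrt d\,\log(2k)\,(n+1)^k\,\sup_\theta\|P_\theta\|_q^{\,n}.$$

The matching lower bound needs a non-degeneracy condition.

**Assumption 5.1.** The probabilities are positive, and $|\log P_\theta(x)-\log P_{\theta'}(x)|\le\kappa\|\theta-\theta'\|_\infty$ for some $\kappa$. Every nonempty open subset of $\Theta$ contains points $\theta_1,\dots,\theta_r$ such that $\sum_i\alpha_i\log P_{\theta_i}(x)$ is independent of $x$, for some reals $\alpha_i$ summing to one.

The second condition says that the exponential family generated by any open piece of the model contains the uniform distribution. The model itself need not contain it.

**Example 5.1.** Let $P_\theta(x)\propto\exp\langle\eta(\theta),t(x)\rangle$, with $t(x)\in\mathbb R^D$ and $\eta$ Lipschitz. Suppose the image under $\eta$ of every nonempty open set affinely spans $\mathbb R^D$. Then $0$ is an affine combination of values $\eta(\theta_i)$, so the assumption holds. This covers full-dimensional multinomial, product Bernoulli, Ising and Potts models. Taking $\eta$ to be the vector of log-odds, it also covers every positive real-analytic model that lies in no proper exponential subfamily of the simplex.

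**Theorem 5.2 (Exact Exponent).** Under Assumption 5.1,
$$\lim_{n\to\infty}\Big(\sup_{M\in\mathcal H_s}\Delta_n(M)\Big)^{1/n}=\max_\theta\|P_\theta\|_q .$$
Moreover, a single loss $M\in\mathcal H_s$, independent of $n$, has $\limsup_n\Delta_n(M)^{1/n}=\max_\theta\|P_\theta\|_q$.

*Remark 5.1 (Rényi Entropy).* The rate of decay is $(1-1/q)\min_\theta H_q(P_\theta)$, where $H_q$ is the Rényi entropy. It is governed by samples whose empirical distribution is close to being proportional to $P_\theta^q$. Unless $P_\theta$ is uniform, these samples are rare. They matter because they have fewer distinct orderings than typical samples, and so supply less randomness.

## 6 Discussion

The randomized estimators of [1] can be made deterministic at a cost of order $\Phi$, and in the worst case no smaller cost is possible. The NP-hardness cited there concerns only accuracies below this level.

Several questions remain. Each of our lower bounds constructs either the model or the loss. We do not determine the gap for a specific classical pair, such as the binomial problem of [2]. We also do not know the exponent without Assumption 5.1. In that case, light samples can carry the same information as heavy ones and may offset their rounding errors. Finally, the algorithm of Theorem 4.2 is polynomial in the size of the tables. It would be useful to attain the same accuracy with a splice that has a short description.

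## Appendix

## A Partial Coloring

We need a version of partial coloring in which the number of fractional coordinates does not depend on the ambient dimension. It is close in spirit to [16]. The proof combines the energy correction of [17] with a potential argument like that of [18].

**Lemma A.1.** Let $v_1,\dots,v_J\in\mathbb R^m$, $\lambda_j\ge0$ and $y\in[-1,1]^m$. Put $W=\sum_je^{-\lambda_j^2/128}$. There is $x\in[-1,1]^m$ with at most $3W$ fractional coordinates such that $|\langle v_j,x-y\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.

*Proof.* Discard zero vectors and normalize the others. Write each constraint as two inequalities $\langle v,x-y\rangle\le\lambda$, with $v=\pm v_j$. Let $\mathcal K$ be the polytope they cut out of the cube. It contains $y$.

For each inequality let $z=\lambda v/64$. Obtain $b$ from $z$ by zeroing the entries that exceed $1/16$ in absolute value, and define
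$$\psi(x)=\exp\Big(\langle b,x-y\rangle-8\sum_ib_i^2x_i^2-\frac{\lambda^2}{128}\Big).$$
Then $\psi(y)\le e^{-\lambda^2/128}$. For $x$ in the cube,
$$\langle z-b,x-y\rangle+8\sum_ib_i^2x_i^2\le32\|z-b\|_2^2+8\|b\|_2^2\le32\|z\|_2^2=\frac{\lambda^2}{128}.$$
If the inequality is tight at $x$, then $\langle z,x-y\rangle=\lambda^2/64$, and so $\psi(x)\ge1$.

Let $\Psi$ be the sum of the functions $\psi$. For $\epsilon>0$, let $x$ minimize $\Psi(x)-8\epsilon\|x\|_2^2$ over $\mathcal K$. The number $t$ of tight inequalities satisfies
$$t\le\Psi(x)\le2W+8\epsilon m.$$

The Hessian of the objective at $x$ is $G-16D$, where
$$G=\sum\psi(x)\,gg^\top,\qquad g_i=b_i(1-16b_ix_i),\qquad D=\epsilon I+\sum\psi(x)\operatorname{diag}(b_i^2).$$
Since $|g_i|\le2|b_i|$, we have $G_{ii}\le4D_{ii}$.

Restrict $G$ and $D$ to the fractional coordinates of $x$, and let $a$ be their number. Along any direction in these coordinates that is orthogonal to the tight vectors, small moves of either sign stay in $\mathcal K$. Thus $G-16D$ is positive semidefinite on a subspace of dimension at least $a-t$. The positive semidefinite matrix $D^{-1/2}GD^{-1/2}$ then has at least $a-t$ eigenvalues that are at least $16$, while its trace is at most $4a$. Hence
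$$a\le\tfrac43t\le\tfrac83W+11\epsilon m.$$
Since $a$ is an integer, a small enough $\epsilon$ gives $a\le3W$. ∎

**Lemma A.2 (Chaining).** Let $\Theta_0\subseteq[0,1]^d$ be finite. Suppose $v:\Theta_0\to\mathbb R^m$ satisfies $\|v(\theta)\|_2\le\sigma$ and $\|v(\theta)-v(\theta')\|_2\le A\|\theta-\theta'\|_\infty^s$. Let $g\ge1$ be an integer, let $f>0$, and put $\ell=\log_+(6g^d/f)$. For every $y\in[-1,1]^m$ there is $x\in[-1,1]^m$ with at most $f$ fractional coordinates and
$$\max_\theta|\langle v(\theta),x-y\rangle|\le C_s\big(\sigma\sqrt\ell+Ag^{-s}\sqrt{d+\ell}\big).$$

*Proof.* At level $j\ge0$, partition $[0,1]^d$ into $(2^jg)^d$ equal cubes. Stop once every cube contains at most one point of $\Theta_0$. Choose a representative from $\Theta_0$ in each occupied cube.

To a cube of level $0$, attach the value of $v$ at its representative. To a cube of level $j\ge1$, attach the difference between the values at its representative and at its parent's. This difference has norm at most $A(2^{j-1}g)^{-s}$.

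Give each level-$j$ vector the threshold $\lambda=\sqrt{128(\ell+2jd)}$. Then
$$W\le g^de^{-\ell}\sum_{j\ge0}(2/e^2)^{jd}\le f/3.\tag{2}$$
Apply Lemma A.1. Each $v(\theta)$ is a sum of one attached vector from each level, and summing their error bounds proves the claim. ∎

## B Deterministic Estimators via Splicing

Here and in Appendix C, put $\bar u=\min\{u,1\}$ and $m_*=u/p$. We use
$$m_*^{d+1}=(\Lambda/p)^d\ge1,\qquad u=\Lambda m_*^{-1/d},\qquad \bar u\,(1+\log_+u)\asymp\log(1+u).\tag{3}$$

### B.1 Proof of Proposition 3.1

Since $\|z\|_2^2\le\|z\|_\infty\|z\|_1$, Lemma A.2 applies with $s=1/2$, $A=\sqrt{2p\Lambda}$ and $\sigma=\sqrt p$. Put $a_i=6\cdot2^{-i}\bar u/p$.

**First step.** Take $y=0$, $f=a_0$ and $g=\lfloor\Lambda/\bar u\rfloor$. Then $6g^d/f\le(u/\bar u)^{d+1}$, so $\ell\le(d+1)\log_+u$. In particular, $\ell=0$ unless $\bar u=1$. Also $Ag^{-1/2}\le2\sqrt{p\bar u}$. The error is therefore at most $C\sqrt{dp\,\bar u(1+\log_+u)}$.

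**Later steps.** Suppose at most $a_i$ coordinates are fractional, with $a_i\ge1$. Restrict $v$ to these coordinates, so that we may take $\sigma=p\sqrt{a_i}$. Apply the lemma from the current point with $f=a_i/2$ and $g=\lceil\Lambda/(pa_i)\rceil$.

Then $Ag^{-1/2}\le p\sqrt{2a_i}$. Since $\Lambda/(pa_i)\ge1/3$, we have $g\le4\Lambda/(pa_i)$. By (3),
$$\ell\le\log_+\big(12\cdot4^d(m_*/a_i)^{d+1}\big)\le Cd\,(1+i+\log_+u).$$
This step costs at most $C2^{-i/2}\sqrt{dp\,\bar u\,(1+i+\log_+u)}$.

Once $a_i<1$, no coordinate is fractional. Sum the errors and use (3). ∎

### B.2 Proof of Theorem 3.1

We first check that the partition in step 2 exists. Let $\nu=\sum_{\theta\in\Theta_0}\mathbb P_\theta$. Choose finitely many atoms of $\nu$ so that the remaining atoms have total $\nu$-mass at most $p$. Make each chosen atom a cell, and put the remaining atoms in one cell. Cut the atomless part into finitely many cells of $\nu$-mass at most $p$.

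The bound is trivial if $\Phi=1$, so assume $\Phi<1$. Consider a round with $T'$ estimators and average risk $\bar R$. The signs $\chi$ produce an ensemble with average risk
$$\bar R_\chi(\theta)=\bar R(\theta)+\langle\chi,v(\theta)\rangle.$$
On $\Theta_0$ we have $\|v(\theta)\|_\infty\le p/T'$ and $\|v(\theta)\|_1\le1/2$.

For every $\chi$, the function $\langle\chi,v(\cdot)\rangle=(\bar R_\chi-\bar R_{-\chi})/2$ is $\Lambda$-Lipschitz in $\ell_\infty$. Maximizing over $\chi$ gives
$$\|v(\theta)-v(\theta')\|_1\le\Lambda\|\theta-\theta'\|_\infty .$$
So Proposition 3.1 applies with $p/T'$. Since $u$ increases with $p$, the round changes the average risk on $\Theta_0$ by at most $C\Phi/\sqrt{T'}$.

The sum over $T'=2,4,8,\dots$ is at most $C\Phi$. The initial and final risks are both Lipschitz, so passing from $\Theta_0$ to $\Theta$ adds at most $2\Phi$. ∎

### B.3 Proof of Corollary 3.1

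Draw $T$ independent estimators from a nearly minimax randomized estimator. By the law of large numbers on a fine net and the Lipschitz condition, some ensemble of size a power of two has worst-case risk arbitrarily close to $R^*$. Theorem 3.1 now gives $\Delta\le C\Phi$. The second claim follows from Theorem 3.1 and [1, Corollary 3.2]. ∎

## C Limits of Derandomization

### C.1 Intermediate Results

The first lemma turns a set system into a game. A related reduction for classification appears in [8]. Here we also control the dimension and the Lipschitz constant.

**Lemma C.1.** Let $S_1=\emptyset,S_2,\dots,S_m\subseteq[N]$. Suppose $[0,1/4]^d$ contains $m$ points that are $\delta$-separated in $\|\cdot\|_1/d$. If $0<w\le p$ and $wN\le\min\{1,\Lambda\delta\}$, then there is a finite game in $\mathcal G(d,\Lambda,p)$, with the loss of Theorem 4.1, such that $R^*=1/2$ and
$$\tfrac w4\operatorname{disc}\le\Delta\le\tfrac w2\operatorname{disc}.$$

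*Proof.* Call the points $\theta_j^-$, and let $\theta_j^+=\theta_j^-+\frac34\mathbf 1$. Let $\Theta$ consist of these two clusters. The loss is one exactly when the estimate lies in the wrong cluster.

There is one observation, in the disjoint union $[N]\cup Z$, where $|Z|=2\lceil1/p\rceil$. Under both $\theta_j^-$ and $\theta_j^+$, each element of $S_j$ has mass $w$, and the remaining mass is uniform on $Z$. All atoms are at most $p$.

Any two of these laws are within total variation distance $wN\le\Lambda\delta$. This gives the Lipschitz condition within a cluster. Between clusters it holds because the normalized distance is at least $1/2$ and $\Lambda\ge2$.

A deterministic estimator chooses a cluster $\chi(x)\in\{\pm1\}$. Its risk at $\theta_j^\pm$ is $\frac12\mp\frac12e_j$, where
$$e_j=w\chi(S_j)+(1-w|S_j|)\,\chi(Z)/|Z|.$$
The two risks sum to one and a fair coin attains $1/2$. Hence $R^*=1/2$ and $\Delta=\frac12\min_\chi\max_j|e_j|$.

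Since $e_1=\chi(Z)/|Z|$, we have $w|\chi(S_j)|\le|e_j|+|e_1|$, which gives the lower bound. Choosing $\chi(Z)=0$ gives the upper bound. ∎

**Lemma C.2.** For integers $1\le\ell\le N$, there is a system of at most $3N\cdot11^\ell$ subsets of $[N]$, including $\emptyset$, with $\operatorname{disc}\ge\sqrt{N\ell/32}$.

*Proof.* This is the standard random construction. Split $[N]$ into $\ell$ blocks of size at least $N/(2\ell)$, and fix $\chi$. By (1) in each block, a random sign vector $\xi$ has $\langle\xi,\chi\rangle\ge\sqrt{N\ell/8}$ with probability at least $11^{-\ell}$.

Take $N\cdot11^\ell$ independent vectors. All of them fail for this $\chi$ with probability at most $e^{-N}<2^{-N}$. So some choice works for every $\chi$. Use the sets $\{i:\xi_i=1\}$ and $\{i:\xi_i=-1\}$, together with $\emptyset$. ∎

### C.2 Proof of Theorem 4.1

Put
$$N=\lfloor\bar u/p\rfloor\ge1,\qquad\ell_0=\big\lfloor d\,(1+\tfrac13\log_+u)\big\rfloor,\qquad\ell=\min\{N,\ell_0\}.$$
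Take the system of Lemma C.2, and let $m$ be its number of sets. Since $\log11<3$ and $N\le m_*$,
$$m^{1/d}\le33\,m_*^{1/d}\max\{1,u\}.$$

A ball of radius $\delta$ in $\|\cdot\|_1/d$ has volume $(2d\delta)^d/d!\le(2e\delta)^d$. Comparing volumes, $[0,1/4]^d$ contains $m$ points with separation $\delta=m^{-1/d}/(8e)$. By (3),
$$\Lambda\delta\ge\frac{\bar u}{264e}\ge\frac{pN}{720}.$$
Lemma C.1 therefore applies with $w=p/720$, and gives $\Delta\ge cp\sqrt{N\ell}$.

If $N\ge\ell_0$, this is at least $c\sqrt{dp\,\bar u(1+\log_+u)}\ge c\Phi$.

Suppose $N<\ell_0$. If $u<1$, then $m_*<N+1\le d$, and (3) gives $u\ge2d^{-1/d}>1$, a contradiction. So $u\ge1$ and $pN\ge1/2$. Since $\ell=N$, we get $\Delta\ge c\ge c\Phi$. ∎

### C.3 Proof of Theorem 4.2

**Algorithm.** A linear program gives minimax probabilities for each action at each sample. Let $T$ be the least power of two above $|\Theta|/p$. This is polynomially bounded, because there are at least $1/p$ possible samples. Round the probabilities to multiples of $1/T$, preserving their sums. The result is an ensemble of size $T$ with worst-case risk at most $R^*+p$.

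Run Algorithm 1 with $\Theta_0=\Theta$ and singleton cells. It remains to make Proposition 3.1 constructive for $\Lambda=2$, with a constant depending on $d$. In the rest of this argument, $p$ denotes the parameter passed to that proposition.

Suppose exactly $a$ coordinates are fractional. Use the vectors and thresholds of Lemma A.2 with $f=a/6$. Their number is polynomial in the input size. By (2), they satisfy the hypothesis of the partial coloring theorem of [15]. That algorithm achieves the error bound of Lemma A.2 and brings half of the coordinates within $\delta$ of $\pm1$. We repeat it upon failure, and round those coordinates. With $\delta=p$, all such roundings together cost at most $\delta\|v(\theta)\|_1\le p$.

We choose $g$ as follows.

- If $a\ge36m_*$, take $g=\lfloor(a/36)^{1/d}\rfloor$. Then $\ell=0$, and the error is at most $C\sqrt{dp}\,a^{-1/(2d)}$.
- If $a<36m_*$, take $g=\lceil2/(pa)\rceil$ and $\sigma=p\sqrt a$. Since $u\le2$, we have $pa<72$ and $g\le74/(pa)$. As in Appendix B.1, the error is at most $Cp\sqrt{da\log(72m_*/a)}$.

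The value of $a$ at least halves in each step. By (3), both series sum to at most $C_d\sqrt{pu}\le C_d\,p^{(d+2)/(2d+2)}$. Summing over the rounds of Algorithm 1 proves part 1.

**Hardness.** Take an instance from [11] and add $\emptyset$, increasing $C_0$ if necessary. Let $g=\lceil(C_0N)^{1/d}\rceil$. A regular grid in $[0,1/4]^d$ supplies enough points with separation $\delta=1/(4dg)$.

Apply Lemma C.1 with $w=p=\delta/N$. The game has polynomial size, and $N\ge c_d\,p^{-d/(d+1)}$. In one case $\Delta=0$. In the other,
$$\Delta\ge cp\sqrt N\ge c_d\,p^{(d+2)/(2d+2)}.$$
Finally, $R^*=1/2$ is known and the worst-case risk of a given estimator can be evaluated. So an estimator with the stated accuracy would distinguish the two cases. ∎

## D Repeated Sampling from a Fixed Model

A *type class* is the set of all rearrangements of a sample. There are at most $K=(n+1)^{k-1}$ type classes. The $N_\tau$ samples in a class $\tau$ share a probability $w_\tau(\theta)$. For finite $q$,
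$$\sum_\tau N_\tau w_\tau(\theta)^q=\|P_\theta\|_q^{qn}.\tag{4}$$
In particular $w_\tau(\theta)N_\tau^{1/q}\le\|P_\theta\|_q^n$, and this also holds for $q=\infty$.

### D.1 Proof of Theorem 5.1

#### D.1.1 Intermediate Results

**Lemma D.1.** Let $M\in\mathcal H_s$, and let $T$ be a power of two. Every list of $NT$ actions has a sublist of $N$ actions whose average loss differs from that of the full list by at most $C_s\sqrt d\log(2N)N^{1/q-1}$, uniformly in $\theta$.

*Proof.* By Hölder continuity, it suffices to work on a fine enough finite net. Consider a list $a_1,\dots,a_{2m}$, and put
$$v_l(\theta)=\frac{M(a_{2l-1},\theta)-M(a_{2l},\theta)}{2m}.$$
Keeping one action from each pair changes the average loss by $\langle\chi,v(\theta)\rangle$, for the corresponding signs $\chi$.

Start from $x=0$. Suppose $a\ge12$ coordinates are fractional. Apply Lemma A.2 to them with $A=\sqrt a/m$, $f=a/2$ and $g=\lfloor(a/12)^{1/d}\rfloor$. Then $\ell=0$, and the error is at most
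$$C_s\sqrt d\,a^{1/2-s/d}/m\le C_s\sqrt d\,m^{1/q-1}.$$
When fewer than $12$ fractional coordinates remain, round each to the nearest sign, at a total cost of at most $6/m$.

One halving thus costs at most $C_s\sqrt d\log(2m)m^{1/q-1}$. Sum over $m=N,2N,4N,\dots$, using $1/q\le1/2$. ∎

#### D.1.2 Main Argument

There are finitely many samples, and the losses are uniformly Hölder in $\theta$. By the law of large numbers on a net, an ensemble can approximate the expected loss of any randomized estimator uniformly over samples and parameters. So we may start from an ensemble of size $T$, a power of two, with worst-case risk arbitrarily close to $R^*$.

For each class $\tau$, list the $N_\tau T$ actions $\hat\theta_t(x)$ with $x\in\tau$ and $t\le T$. Select $N_\tau$ of them by Lemma D.1, and assign one to each sample in $\tau$. The samples in $\tau$ are equally likely under every $\theta$. The risk at $\theta$ therefore changes by at most
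$$C_s\sqrt d\sum_\tau\log(2N_\tau)\,w_\tau(\theta)N_\tau^{1/q}\le C_s\sqrt d\,n\log(2k)\,K\,\|P_\theta\|_q^n .\qquad∎$$

### D.2 Proof of Theorem 5.2

#### D.2.1 Intermediate Results

**Lemma D.2.** Suppose Assumption 5.1 holds, and let $U\subseteq\Theta$ be an open cube of side $\epsilon$. There is a constant $B$, independent of $n$, with the following property. For each $n\ge2$ there are $\beta\in(0,n^{-s}/5]$ and $M\in\mathcal H_s$ such that:

1. $0\le M\le5\beta$, $M(a,\theta)=0$ for $\theta\notin U$, and $M$ depends on $a$ through one of finitely many labels.
2. Some randomized estimator has risk at most $3\beta$ everywhere.
3. Every deterministic estimator has risk at least $3\beta+\delta_n$ at some point of $U$, where
$$\delta_n=n^{-B}e^{-3\kappa\epsilon n}\sup_{\theta\in U}\|P_\theta\|_q^n .$$

*Proof.* We use two kinds of parameter points. *Anchors* force a good estimator to use certain "hard" actions on a chosen set $H$ of samples and almost nowhere else. *Test points* then penalize every deterministic assignment of hard actions to $H$. Put $\omega=e^{\kappa\epsilon n}$, which bounds all likelihood ratios between parameters in $U$.

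**The set $H$.** Choose $\theta_0\in U$ at which the set $J$ of most likely symbols is as small as possible. By continuity and minimality, $J$ is the set of most likely symbols throughout some open cube $V$ with $\theta_0\in V\subseteq U$.

Apply Assumption 5.1 to $V\setminus\{\theta_0\}$, obtaining distinct points $\theta_1,\dots,\theta_r$ and coefficients $\alpha_i$. The anchors are $\theta_0,\dots,\theta_r$. They do not depend on $n$.

If $q<\infty$, choose a sample $x^\circ$ in a class maximizing $N_\tau w_\tau(\theta_0)^q$. If $q=\infty$, choose $x^\circ\in J^n$. Put $w=\mathbb P_{\theta_0}(x^\circ)$.

Let $\pi$ be the prior on the anchors with weights proportional to $1/\mathbb P_{\theta_i}(x^\circ)$. Let $\pi_i(x)$ be the posterior probabilities, which are uniform at $x^\circ$. Since $\sum_{i\ge1}\alpha_i\log\mathbb P_{\theta_i}(x)$ is constant in $x$ and $\sum_i\alpha_i=1$,
$$\log\frac{\mathbb P_{\theta_0}(x)}w=-\sum_{i=1}^r\alpha_i\log\frac{\pi_i(x)}{\pi_0(x)}.\tag{5}$$

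Fix $\eta_0\in(0,\log2]$. If $P_{\theta_0}$ is not uniform, take $\eta_0$ smaller than the log-ratio of its two largest distinct values. By (5), there is $\zeta\in(0,1/2]$, independent of $n$, such that
$$\max_i\pi_i(x)\le\tfrac1{r+1}+\zeta\quad\Longrightarrow\quad|\log(\mathbb P_{\theta_0}(x)/w)|\le\eta_0 .$$

The statistic $\max_i\pi_i(x)$ takes at most $K$ values. So we can choose $z\in(\frac1{r+1},\frac1{r+1}+\zeta)$ at distance at least $\gamma=\zeta/(2K+2)$ from all of them. Define
$$H=\{x:\max_i\pi_i(x)<z\},\qquad N=|H|.$$
Then $H$ contains the type class of $x^\circ$, and $\mathbb P_\theta(x)\ge w/(2\omega)$ for all $x\in H$ and $\theta\in U$.

If $q=\infty$, then $H=J^n$. Indeed, the choice of $\eta_0$ excludes all other samples, and the samples in $J^n$ are equally likely under each $\theta\in V$. In both cases, using (4) when $q<\infty$,
$$wN^{1/q}\ge\|P_{\theta_0}\|_q^n/K.\tag{6}$$

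**The test points.** Let $m=\lceil11N\log(2N)\rceil$ if $q<\infty$, and $m=2$ otherwise. Place test points $\theta'_1,\dots,\theta'_m$ on a grid in a fixed closed subcube of $V$ that avoids the anchors.

Let $\rho=c'm^{-1/d}/n$, with $c'\le1$ small and independent of $n$. Then $\kappa n\rho\le1$, and the $\ell_\infty$ balls of radius $\rho$ around the anchors and test points are disjoint and lie in $V$.

We construct hard actions, a distribution $\lambda$ on them, and numbers $h_{aj}\in[-2,2]$ with $\sum_a\lambda_ah_{aj}=0$. They will have the property that every assignment $a(\cdot)$ of hard actions to $H$ satisfies
$$\max_j\sum_{x\in H}\mathbb P_{\theta'_j}(x)\,h_{a(x)j}\ \ge\ \Gamma:=\begin{cases}w\sqrt N/(6\omega),&q<\infty,\\ w/(6\omega),&q=\infty.\end{cases}\tag{7}$$

For $q<\infty$, take $2N$ hard actions and uniform $\lambda$. Draw independent signs $\xi_{aj}$ and set $h_{aj}=\xi_{aj}-\frac1{2N}\sum_b\xi_{bj}$. Fix an assignment and an index $j$. Let $y_b=\mathbb P_{\theta'_j}(\{x\in H:a(x)=b\})$, and let $\bar y$ be the mean of the $y_b$. The sum in (7) equals $\sum_b(y_b-\bar y)\xi_{bj}$. At most $N$ of the $y_b$ are nonzero, so
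$$\sum_b(y_b-\bar y)^2=\|y\|_2^2-\frac{\|y\|_1^2}{2N}\ge\frac12\|y\|_2^2\ge\frac N2\Big(\frac w{2\omega}\Big)^2 .$$
By (1), the sum is at least $\Gamma$ with probability at least $3/32$, independently over $j$. There are $(2N)^N$ assignments, and $(2N)^Ne^{-3m/32}<1$. So some choice of signs satisfies (7) for all of them.

For $q=\infty$, take two hard actions with $\lambda_1=1/(2N)$, and set $h_{a1}=-h_{a2}=\mathbf 1\{a=1\}-1/(2N)$. For any assignment, $\sum_{x\in H}h_{a(x)1}$ is an integer minus $1/2$. The samples in $H$ are equally likely at each test point, so (7) follows.

**The finite game.** Add actions $b_0,\dots,b_r$, called *bets*. At the anchor $\theta_{i'}$, give each hard action loss $0$ and the bet $b_i$ loss $z-\mathbf 1\{i=i'\}$. Under $\pi$, their posterior losses are $0$ and $z-\pi_i(x)$.

The *reference rule* draws a hard action from $\lambda$ on $H$, and makes the best bet off $H$. It is Bayes for $\pi$. At each anchor, subtract the risk of the reference rule from all losses there. At the test point $\theta'_j$, give the hard action $a$ loss $h_{aj}$ and every bet loss $0$. This defines a table $M_0$ with entries in $[-2,2]$. The reference rule has $M_0$-risk zero at every anchor and test point.

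Now take a deterministic rule. Let $E$ be its largest $M_0$-risk at these points, and let $G$ be the set of samples on which it uses a hard action. On $G\triangle H$, its posterior loss exceeds the optimum by at least $\gamma$. Its Bayes risk under $\pi$ is at most $E$, so
$$E\ge\frac\gamma\omega\,\mathbb P_{\theta}(G\triangle H)\qquad\text{for all }\theta\in U.$$
Extend its assignment on $G\cap H$ arbitrarily to $H$. By (7), for some $j$,
$$E\ge\Gamma-2\,\mathbb P_{\theta'_j}(G\triangle H).$$
Together these give $E\ge\gamma\Gamma/(3\omega)$.

**Extension to $\Theta$.** Label the points of $\Theta$ by the listed actions through any Borel surjection. Let $\beta=\rho^s/5$ and define
$$M(a,\theta)=\beta\sum_{\theta'}\big(M_0(a,\theta')+3\big)\Big(1-\frac{\|\theta-\theta'\|_\infty}\rho\Big)_+,$$
where $\theta'$ ranges over the anchors and test points. The summands are nonnegative and have disjoint supports. Hence
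$$|M(a,\theta)-M(a,\tilde\theta)|\le\rho^s\min\{1,\|\theta-\tilde\theta\|_\infty/\rho\}\le\|\theta-\tilde\theta\|_\infty^s .$$
So $M\in\mathcal H_s$ and claim 1 holds.

At distance $t\le\rho$ from a point $\theta'$, the likelihood ratio bound shows that the reference rule has risk at most $3\beta(1-t/\rho)e^{\kappa nt}\le3\beta$. Elsewhere its risk is zero. This proves claim 2.

Every deterministic estimator has risk at least $3\beta+\beta\gamma\Gamma/(3\omega)$ at some anchor or test point. Since $N\le k^n$, both cases of (7) give $\beta\Gamma\ge n^{-O(1)}wN^{1/q}/\omega$. Also $\gamma\ge n^{-O(1)}$. Claim 3 now follows from (6) and $\|P_{\theta_0}\|_q^n\ge\omega^{-1}\sup_U\|P_\theta\|_q^n$. ∎

#### D.2.2 Main Argument

**The limit.** Let $\theta^*$ maximize $\|P_\theta\|_q$. Apply Lemma D.2 to cubes whose closures contain $\theta^*$. Letting $n\to\infty$ and then $\epsilon\to0$ gives the lower bound. Theorem 5.1 gives the upper bound.

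**A single loss.** Choose open cubes $U_i\subseteq\Theta$ converging to $\theta^*$, whose concentric doubles are disjoint. Let $\phi_i:\Theta\to[0,1]$ be Lipschitz, equal to one on $U_i$ and zero outside its double. Lemma D.2, applied to $U_i$ and a sample size $n_i$, gives $M_i$, $\beta_i$ and a margin $\delta^{(i)}$.

Choose $n_1<n_2<\cdots$ growing so fast that:

- $\tilde M_i=M_i-3\beta_i\phi_i$ has Hölder constant at most $2$;
- $\beta_j\le\delta^{(i)}/6$ whenever $j>i$;
- $(\delta^{(i)})^{1/n_i}\to\|P_{\theta^*}\|_q$.

There is a Borel surjection from $\Theta$ onto the product of the finite label sets. Thus one action can specify a label for every $i$. Put $M=\frac12+\frac14\sum_i\tilde M_i$. At each $\theta$ at most one summand is nonzero, and $|\tilde M_i|\le3\beta_i$. So $M\in\mathcal H_s$.

With $n_i$ observations, run the $j$th reference rule on the first $n_j$ observations for each $j\le i$, and choose the other labels arbitrarily. This shows that
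$$R^*\le\tfrac12+\tfrac34\sup_{j>i}\beta_j\le\tfrac12+\tfrac18\delta^{(i)}.$$
By claim 3, $R^*_{\det}\ge\frac12+\frac14\delta^{(i)}$. Therefore $\Delta_{n_i}(M)\ge\delta^{(i)}/8$. Together with Theorem 5.1, this proves the last assertion. ∎
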